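# Selection for Pufferfish Privacy: What Makes Differential Privacy Inevitable on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish gives inferential guarantees for correlated data, but its mechanisms need not compose. Bai, He, Gu, Kifer and Maeng recently argued that requiring composition leads back to differential privacy (DP), and they conjectured the same for the approximate and Rényi variants. We show that composition alone does not have this effect, and that composition together with *private selection* does. All results concern a finite set of $N$ possible datasets.

Our main theorem applies to any privacy measure that respects post-processing and composition and supports Liu–Talwar selection with overhead $\kappa$. On mechanisms with full support, its amortized cost per run equals a metric DP parameter up to a factor $\kappa^3$. No prior, symmetry or neighbor relation is assumed. Without selection, a library of mechanisms can compose linearly at Pufferfish cost $O(N^{-1/2})$ per run, although half of all datasets have no neighbor on which the library satisfies DP with small parameters. This separation is tight. For a small fixed $\epsilon$ and $\delta\le\epsilon$, the number of runs that are $(\epsilon,\delta)$-Pufferfish private exceeds the number that approximate DP along a coupling can certify by a worst-case factor of $\tilde\Theta(\sqrt N+\delta N)$.

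## 1 Introduction

A query-answering platform offers a library of mechanisms and charges a price for each run. Differential privacy [4] suits this design because its prices add. Pufferfish [8] describes more directly what an attacker learns from correlated data, but two runs of a Pufferfish mechanism can disclose a dataset whose secrets one run protects perfectly [1].

Bai et al. [1] asked what a Pufferfish platform must look like if its prices are to add. They derived necessary inequalities, called the NfC constraints, and argued that post-processing invariance reduces these to DP inequalities. They concluded that building on DP is essentially unavoidable, and conjectured that the same holds for approximate and Rényi Pufferfish.

The underlying question reaches beyond Pufferfish. DP compares *two* datasets at a time. Which requirements on a platform force a privacy definition to take this form?

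We find that composition is not enough. The missing requirement appears in the experiments of [1], which select the most popular items from a long list. Under DP, choosing among many private candidates costs about as much as running one [11]. We prove that this property, added to composition, forces DP. With $N$ denoting the finite number of possible datasets, our contributions are:

- **Composition does not force DP (Section 4).** For $n$ uniform bits, each a secret, we give a library that composes linearly at an exponentially small price. Most datasets have no DP neighbor for this library, and one selection reveals the whole dataset. This refutes the conjecture of [1]. We also locate an error in their post-processing theorem.
- **Composition and selection characterize DP (Section 5.1).** Every privacy measure with post-processing, composition and $\kappa$-overhead selection is metric DP up to a factor $\kappa^3$, in amortized cost on full-support mechanisms. Two standard axioms for tabular data make the metric a multiple of the Hamming distance.
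- **Translation from DP is necessary (Section 5.2).** If such a measure bounds the Pufferfish loss, then every supported dataset has a DP neighbor with the opposite secret. For a finite full-support library, we also obtain a translation of the form $\epsilon_{\rm puffer}=b\,\epsilon_{\rm DP}+a$, which is the form that [1] proposed as a sufficient condition.
- **The distance from DP is determined up to logarithms (Section 6).** Fix a small total budget. A library supports top-1 queries, by any algorithm, if and only if approximate DP along a coupling certifies it, up to factors polylogarithmic in $N$. With composition alone, the worst-case factor is $\tilde\Theta(\sqrt N)$ for pure Pufferfish, $\tilde\Theta(\sqrt N+\delta N)$ for approximate Pufferfish, and $\tilde\Theta(N)$ for Rényi Pufferfish of a fixed order.

## 2 Background and Notation

Let $\mathcal U$ be the set of datasets, with $2\le N=|\mathcal U|<\infty$. A mechanism $M$ has a finite range and outputs $\omega$ on dataset $x$ with probability $M(\omega|x)$. It has *full support* if all these probabilities are positive. A *test* is a mechanism that accepts or rejects, and we identify it with its acceptance probability $v:\mathcal U\to[0,1]$. Logarithms are natural unless marked.

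| Symbol | Meaning |
|---|---|
| $x,y,z$ | Datasets |
| $(\mu,\nu)$ | A prior conditioned on the two sides of a secret pair |
| $\mathcal W$ | A library, i.e., a finite nonempty set of mechanisms |
| $M\times M'$, $M^k$ | Joint release of independent runs |
| $\pi$, $\pi^\infty$ | A privacy measure and its amortized version |

### 2.1 Differential Privacy and Selection

Put
$$\Delta_M(x,y)=\max_\omega\left|\log\frac{M(\omega|x)}{M(\omega|y)}\right|,$$
with $0/0=1$.

**Definition 1 (Metric DP [3]).** Let $d$ be a pseudometric on $\mathcal U$ with values in $[0,\infty]$. A mechanism is *$t$-DP for $d$* if $\Delta_M(x,y)\le t\,d(x,y)$ for all $x,y$. We write $\epsilon_d(M)$ for the infimum of such $t>0$.

The Hamming distance on tables gives per-entry DP.

**Definition 2 (Selection [11]).** Take finitely many tests $v_j$ and weights $a_j>0$ with sum $A$. In each round, halt and output $\bot$ with probability $1/(1+A)$. With probability $a_j/(1+A)$, run test $j$, and halt with output $j$ if it accepts. The output distribution is
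$$\Pr[j\mid x]=\frac{a_jv_j(x)}{1+\sum_i a_iv_i(x)},\qquad \Pr[\bot\mid x]=\frac1{1+\sum_i a_iv_i(x)}.\tag{1}$$

This is the known-threshold algorithm of Liu and Talwar, without a cap on the number of rounds. If each test is $t$-DP, then (1) shows that the selection is $2t$-DP.

### 2.2 Pufferfish Privacy

Fix a set $\Theta$ of priors and a set $S$ of mutually exclusive secret pairs, closed under reversal. A *protected pair* is
$$(\mu,\nu)=\big(\theta(\cdot|s_1),\theta(\cdot|s_2)\big),$$
where $\theta\in\Theta$, $(s_1,s_2)\in S$, and both secrets have positive probability. Write $\mu M$ for the output distribution of $M$ when the dataset is drawn from $\mu$.

**Definition 3 (Pufferfish [8, 16]).** $M$ is *$(\epsilon,\delta)$-Pufferfish* if $\mu M(E)\le e^\epsilon\,\nu M(E)+\delta$ for all protected pairs and all events $E$. We omit $\delta$ when it is zero. $M$ is *$(\alpha,\epsilon)$-Rényi Pufferfish*, for $\alpha>1$, if $D_\alpha(\mu M\|\nu M)\le\epsilon$ for all protected pairs.

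### 2.3 Trust and Threat Model

A trusted curator holds the dataset. An analyst chooses requests adaptively and sees the transcript of answers. The internal rounds of a selection stay hidden. Neither party is computationally bounded.

## 3 Related Work

***Inevitability of DP.*** Kifer and Lin [7] and Su [20] derive restrictions on how outputs on neighboring datasets may be compared. The closest result to ours is by Blanc, Pires and Pitassi [2], who do not assume neighbors. Under axioms that include symmetry and strong composition, they replace a private algorithm for an i.i.d. statistical task by an approximate-DP algorithm with polynomially more samples. They ask for axioms that characterize pure DP. Theorem 2 and Corollary 3 supply such axioms, with a different notion of equivalence: we compare two parameters of the same mechanism, and the loss does not depend on the domain.

***Pufferfish Privacy and Composition.*** Song, Wang and Chaudhuri [19] calibrated noise through couplings of conditional priors and gave a composable mechanism for graphical priors. Blowfish [6] builds in a neighbor graph. Bai et al. [1] translate arbitrary per-entry DP mechanisms through influence curves. Our counterexamples concern their claim that DP is necessary, and do not affect that translation.

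***Origins of the Techniques.*** Kushilevitz, Linial, Rabinovich and Saks [9] showed that the average witness size in a family of $N$ binary vectors is $O(\sqrt N)$, and that projective planes attain this order. Example 1 borrows their geometry, and Theorem 6 borrows the threshold $\sqrt N$. Theorem 5 adapts halving [10] and the median mechanism [18]. Theorem 2 follows the pattern of the lattice proof of the Stone–Weierstrass theorem. It is related to the comparison of experiments in large samples [5, 14], where selection is not an allowed operation, and to postselected testing of two hypotheses [17].

## 4 Privacy Collapse under Selection

The following library uses the prior and secrets of the second collapse example in [1].

**Example 1.** Let $n\ge4$ be even. The prior is uniform on $\mathcal U=\{0,1\}^n$, and the value of each bit is secret. Put $q=\sqrt N$ and identify $\mathcal U$ with the plane $\mathbb F_q^2$. Fix $\lambda>0$ and an integer $1\le r\le q/4$. Choose $r$ slopes, which determine $rq$ lines.

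Assign to each of these lines $\ell$ its own pair $\{x,\bar x\}$ of bitwise complementary datasets, and set $A(x)=A(\bar x)=\ell$. Call these datasets *decoys*. The others, a fraction $1-2r/q$, are *ordinary* and have $A(x)=\{x\}$.

For each point $p$, the mechanism $M_p$ reports the bit $\mathbf 1[p\in A(x)]$, flipped with probability $1/(1+e^\lambda)$.

An attacker who suspects that the dataset is $p$ must rule out the $r$ lines through $p$. These lines meet nowhere else, so they must be ruled out one at a time. The decoys carry no information about any single bit.

**Theorem 1.** *In Example 1:*

1. *Any $k$ adaptively chosen runs satisfy $(2\lambda k/r)$-Pufferfish.*
2. *For every ordinary $x$ and every $y\ne x$, some $M_p$ has $\Delta_{M_p}(x,y)=\lambda$.*
3. *There is one selection among tests of $\lceil 2\log N/\lambda\rceil$ runs each that, on every ordinary dataset $x$, outputs $x$ with probability at least $1-1/N$.*

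All proofs are in the appendix. With $r=q/4$, the price per run is $8\lambda/\sqrt N$, while half of the datasets have no neighbor with a DP parameter below $\lambda$. With $r\approx N^{1/4}$ and $\lambda=1$, selecting among exponentially cheap tests reveals the dataset with probability exponentially close to one.

***The conjecture of [1].*** Linear composition for pure Pufferfish implies it for the approximate and Rényi variants. Theorem 1 therefore refutes the conjecture for libraries with a common neighbor relation.

It also fails for a single mechanism. Choose $p$ uniformly and release $(p,M_p(x))$. Part 1 still applies. For ordinary $x$ and any $y\neq x$, some output has probability at least $1/(2N)$ on $x$ and is $e^\lambda$ times less likely on $y$. Hence the pair violates $(\epsilon',1/(4N))$-DP for every $\epsilon'<\lambda-\log2$, and its Rényi divergence is at least $\lambda-\log(2N)/(\alpha-1)$. With $\lambda=n^2$ and $r=q/4$, both bounds diverge while the price tends to zero.

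***Post-processing.*** An NfC constraint requires every likelihood function $v=M(\omega|\cdot)$ to satisfy $v(x)\le e^\epsilon\prod_y v(y)^{\beta_y}$, where $\beta$ is a probability vector. Section 5.2 of [1] asserts that non-redundant constraints of this kind survive post-processing only when each $\beta$ is a point mass. In fact they always survive. For $c_\omega\ge0$, Hölder's inequality gives
$$\sum_\omega c_\omega\prod_y v_\omega(y)^{\beta_y}\le\prod_y\Big(\sum_\omega c_\omega v_\omega(y)\Big)^{\beta_y}.$$
The proof in [1] applies the AM–GM inequality term by term in a sum that has negative coefficients.

## 5 Necessary and Sufficient Conditions for Composition and Selection

We now require that the collapse of Section 4 cannot occur.

### 5.1 A Characterization of Differential Privacy

A *privacy measure* assigns a price $\pi(M)\in[0,\infty]$ to every mechanism. Fix $\kappa\ge1$ and consider three axioms.

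- **(A1) Post-processing.** Randomized post-processing does not raise the price. Mechanisms that ignore the data have price zero.
- **(A2) Composition.** $\pi(M\times M')\le\pi(M)+\pi(M')$.
- **(A3) Selection.** Every selection among tests $v_j$ has price at most $\kappa\max_j\pi(v_j)$.

The *amortized price* $\pi^\infty(M)=\lim_k\pi(M^k)/k$ exists by subadditivity. It discards charges that are paid only once, such as the term $a$ in [1]. It equals $\pi$ whenever $k$ runs cost exactly $k$ times as much as one.

**Theorem 2 (Characterization).** *Let $\pi$ satisfy (A1)–(A3), and define the pseudometric*
$$d(x,y)=\sup\{\Delta_M(x,y)/t:\ 0<t<\infty,\ \pi(M)\le t\}.$$
*Then every full-support mechanism $M$ satisfies*
$$\epsilon_d(M)\le\pi^\infty(M)\le\kappa^3\,\epsilon_d(M).\tag{2}$$
*If $d$ is finite, then (2) holds for all mechanisms. In that case, for each $b>\kappa^3$ there is an $a<\infty$ such that $\pi(M)\le b\,\epsilon_d(M)+a$ for all $M$.*

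*Conversely, for every pseudometric $d$, the measure $\epsilon_d$ satisfies (A1)–(A3) with $\kappa=2$.*

The substance is the upper bound. The metric records only how cheaply each pair can be distinguished, possibly by a different mechanism for each pair. The theorem says that this pairwise information determines the amortized price of every full-support mechanism, up to the factor $\kappa^3$.

*Proof sketch (see the appendix for the full proof).* Three nested selections combine the pairwise tests into an estimator of the dataset. The first orients each test. The second checks that a candidate dataset defeats all its rivals. The third finds such a candidate. The estimator confuses $x$ with $z$ with probability exponentially small in $d(x,z)$. Inverting its transition matrix shows that every sufficiently private DP mechanism is an exact post-processing of it. ∎

For tables $\mathcal U=\Sigma^n$, query platforms in the style of [12] have two further properties.

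- **(A4) Preprocessing.** The price does not rise if the entries are first permuted and each is passed through its own map $\Sigma\to\Sigma$.
- **(A5) Parallel composition.** If $M_i$ reads only entry $i$, then $\pi(M_1\times\dots\times M_n)\le\max_i\pi(M_i)$.

**Corollary 3.** *Under (A1)–(A5), $d$ is $c$ times the Hamming distance for some $c\in[0,\infty]$. If $0<c<\infty$, then every mechanism satisfies*
$$\epsilon_{\rm DP}(M)\le c\,\pi^\infty(M)\le\kappa^3\epsilon_{\rm DP}(M),$$
*where $\epsilon_{\rm DP}$ is the usual per-entry parameter.*

The excluded cases are degenerate. If $c=0$, only mechanisms that ignore the data have finite price. If $c=\infty$, every full-support mechanism has amortized price zero.

### 5.2 Translation between DP and Pufferfish

Call $\pi$ *sound* if every $M$ of finite price satisfies $\pi(M)$-Pufferfish. The sets $\Theta$ and $S$ are arbitrary.

**Theorem 4.** *Let $\pi$ be sound and satisfy (A1)–(A3).*

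1. *For each protected pair $(\mu,\nu)$ and each $x\in\operatorname{supp}\mu$, there is a single $y\in\operatorname{supp}\nu$ such that $\Delta_M(x,y)\le\kappa^3\pi(M)$ for all $M$.*
2. *Let $\mathcal W$ be a library of full-support mechanisms with prices in $(0,\epsilon_0]$, and put $d_{\mathcal W}=\max_{M\in\mathcal W}\Delta_M/\pi(M)$. For every $b\ge1$, every mechanism that is $\epsilon_{\rm DP}$-DP for $d_{\mathcal W}$ satisfies Pufferfish with*
$$\epsilon_{\rm puffer}=\kappa^3b\,\epsilon_{\rm DP}+\frac{4\log(2N)}b+\kappa^3\epsilon_0.$$

Part 1 is the conclusion that [1] sought. Part 2 shows that the DP inequalities also suffice to prove a Pufferfish guarantee. Since DP composes, its last two terms are paid once over any sequence of runs.

## 6 How Far Is Composable Pufferfish from DP?

Axiom (A3) names one algorithm and leads to pure DP. This section allows any selection algorithm, and it also covers the approximate and Rényi variants.

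### 6.1 Certification by DP

Define the Hellinger pseudometrics
$$h_M(x,y)=\Big(1-\sum_\omega\sqrt{M(\omega|x)M(\omega|y)}\Big)^{1/2},\qquad h=\max_{M\in\mathcal W}h_M.$$
The transcripts of $k$ adaptive runs on $x$ and on $y$ have Hellinger affinity at least $(1-h(x,y)^2)^k$. They are therefore $(0,\sqrt{2k}\,h(x,y))$-DP on this pair.

**Definition 4.** A library is *$(k,\tau)$-certified*, for real $k\geq0$, if each protected pair has a coupling $(X,Y)$ with
$$\mathbb E\min\{1,\sqrt k\,h(X,Y)\}\le\tau.$$
It is *$(K,\epsilon,\delta)$-safe* if any $K$ adaptively chosen runs satisfy $(\epsilon,\delta)$-Pufferfish.

For integer $k$, a $(k,\tau)$-certified library is $(k,0,\sqrt2\tau)$-safe. Pure, approximate and Rényi DP with small parameters all make $h$ small. A failure of certification therefore rules out each of them along every coupling.

### 6.2 Selection by an Arbitrary Algorithm

An *$m$-run top-1 query* lists at most $N+1$ tests, each a post-processing of $m$ runs of one library mechanism. A correct answer is a test whose acceptance probability on the true dataset is within $1/4$ of the largest.

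Let $J=\lfloor\log_2N\rfloor+1$. An *$(m,\tau)$-server* is any interactive mechanism that answers $J$ adaptive queries of this kind and meets two requirements for every analyst:

- On each dataset, all answers are correct with probability at least $1-\tau$.
- The transcript is $(0,\tau)$-Pufferfish.

Each variant in Definition 3 implies the second requirement when its parameters are small enough.

**Theorem 5.** *Let $0<\tau<1$ and let $m$ be a positive integer.*

1. *A library with an $(m,\tau)$-server is $\big(\tau^2m/(16\log 8N),\,4\tau\big)$-certified.*
2. *A $(k,\tau)$-certified library has an $(m,\tau)$-server whenever $k\ge128\,mJ^2\log^2((N+1)J/\tau)$.*

### 6.3 Composition Alone

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For $0<\epsilon\le1$ and $0\le\delta\le\epsilon$, every $(K,\epsilon,\delta)$-safe library is $(k,32\epsilon)$-certified, where*
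$$k=\frac{c\,\epsilon^4K}{(\sqrt N+\delta N/\epsilon)\log^3(N/\epsilon)}.$$

*Proof sketch (see the appendix for the full proof).* No single analyst need be able to locate the dataset, so we add up the outputs of many. After $\sqrt N$ elimination steps, each mechanism behaves almost identically on all but $\sqrt N$ of the remaining datasets. A dataset that is exceptional for a mechanism can be located by an analyst who tries that mechanism. All other remaining datasets are close together. A partition of unity prevents double counting. The multiplicative part of the privacy guarantee is paid only once in the sum, whereas $\delta$ is paid once per analyst. ∎

The term $\delta N$ is also needed.

**Example 2.** Let $8$ divide $N$. Take a uniform prior and secrets $s_1$ and $s_2=\neg s_1$. Divide $\mathcal U$ into classes of four. In half of the classes three datasets satisfy $s_1$, and in the other half one does. The library consists of the exact membership tests of the classes.

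**Theorem 7.** *Let $N\ge16$ be a power of four and let $\tau<1/2$.*

1. *Example 1 with $r=q/4$ and $\lambda=\log9$ is $(\lfloor\epsilon\sqrt N/18\rfloor,\epsilon,0)$-safe for every $\epsilon>0$. It is not $(3,\tau)$-certified.*
2. *In Example 2, any $K$ adaptive runs are $(0,6K/N)$-Pufferfish and $\big(\alpha,\frac{3^{\alpha+1}K}{(\alpha-1)N}\big)$-Rényi Pufferfish. The library is not $(1,\tau)$-certified.*

Fix $\epsilon<1/64$ and certify at level $32\epsilon$. For $\delta\le\epsilon$, Theorems 6 and 7 show that the worst ratio of safe runs to certified runs is $\tilde\Theta(\sqrt N+\delta N)$. By Pinsker's inequality, $(\alpha,2\epsilon^2)$-Rényi Pufferfish implies $(0,\epsilon)$-Pufferfish. For that variant, with $\alpha$ fixed, the worst ratio is thus $\tilde\Theta(N)$.

## 7 Conclusions and Future Work

On finite domains, a Pufferfish library can compose linearly and still be exponentially far from DP in the number of bits of data. Supporting selection closes this gap. The recommendation of [1] to build on DP is therefore justified for platforms that offer selection, provided that the neighbor structure may depend on the application.

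We do not know the optimal factor in Theorem 2 or the optimal logarithms in Section 6. Our reductions may also take exponential time, and computationally bounded versions remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part 1.** Fix the analyst's coins and a transcript of $k$ runs. Each answer of $M_p$ multiplies the likelihood of $x$ by a constant times $e^{\pm\lambda\mathbf 1[p\in A(x)]}$. The likelihood is therefore proportional to $e^{u(A(x))}$, where
$$u(A)=\sum_{p\in A}u_p,\qquad \sum_p|u_p|\le B:=\lambda k.$$

Let $L=\sum_\ell e^{u(\ell)}$, summed over the $rq$ lines. Each complementary pair contains exactly one dataset with either value of the protected bit. So the Pufferfish ratio is
$$\frac{L+\sum_{p\in P_1}e^{u_p}}{L+\sum_{p\in P_2}e^{u_p}},$$
where $P_1$ and $P_2$ are disjoint sets of ordinary datasets of equal size. This is at most $1+L^{-1}\sum_p|e^{u_p}-1|$.

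The $r$ lines through $p$ have no other common point, so the mean of $u(\ell)$ over them is at least $u_p-B/r$. Jensen's inequality gives $L\ge re^{u_p-B/r}$. The mean over all lines is at least $-B/q$, so also $L\ge rqe^{-B/q}\ge re^{-B/r}$. Hence
$$|e^{u_p}-1|\le|u_p|\max\{1,e^{u_p}\}\le|u_p|\,Le^{B/r}/r.$$
The ratio is at most $1+(B/r)e^{B/r}\le e^{2B/r}$.

**Part 2.** The sets $A(x)$ and $A(y)$ differ. Take $p$ in their symmetric difference.

**Part 3.** Let $v_p$ accept when $\lceil2\log N/\lambda\rceil$ runs of $M_p$ all return 1. For ordinary $x$ and $p\ne x$, we have $v_x(x)\ge N^2v_p(x)$. Give all tests the same weight and let it grow. By (1), the probability of output $x$ tends to at least $N^2/(N^2+N-1)$, which exceeds $1-1/N$. ∎

### A.2 Two Lemmas

**Lemma 8 (Estimation).** *Assume (A1) and (A3). Let $D$ be a finite pseudometric that is not identically zero. Suppose each pair with $D(x,y)>0$ has a test $v>0$ of price at most $p$ with $|\log(v(x)/v(y))|\ge D(x,y)$. Then some mechanism $Z$ with range $\mathcal U$ satisfies*
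$$\pi(Z)\le\kappa^3p,\qquad Z(z|x)\le3Ne^{-D(x,z)}\quad\text{for all }x,z.$$

*Proof.* **Step 1: orient the tests.** For each ordered pair with $D(z,y)>0$, we find a test $u_{zy}>0$ of price at most $\kappa p$ with
$$u_{zy}(y)\ge\tfrac12e^{D(z,y)}u_{zy}(z).$$
If the given test has $v(y)>v(z)$, use it. Otherwise, run a selection with the single candidate $v$ and weight $1/v(y)$, and accept on $\bot$. The resulting test is $1/(1+v/v(y))$. It equals $1/2$ at $y$ and is at most $e^{-D(z,y)}$ at $z$.

**Step 2: test a candidate against all rivals.** Fix $z$. The set $Y_z=\{y:D(z,y)>0\}$ is nonempty by the triangle inequality, and it has at most $N-1$ elements. Select among the tests $u_{zy}$, $y\in Y_z$, with weights $1/u_{zy}(z)$, and accept on $\bot$. This gives the test
$$g_z(x)=\Big(1+\sum_{y\in Y_z}\frac{u_{zy}(x)}{u_{zy}(z)}\Big)^{-1}$$
of price at most $\kappa^2p$. It satisfies $g_z(z)\ge1/N$. It also satisfies $g_z(x)\le2e^{-D(x,z)}$. For $x\in Y_z$ this follows from the term $y=x$, and otherwise it is trivial.

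**Step 3: find a candidate.** Select among the $g_z$ with the common weight $a=e^{\max D}$. The price is at most $\kappa^3p$. On input $x$, the output $z$ has probability at most
$$g_z(x)/g_x(x)\le2Ne^{-D(x,z)},$$
and $\bot$ has probability at most $N/a$. Replace $\bot$ by an arbitrary fixed dataset. ∎

**Lemma 9 (Exact simulation).** *Let $d$ be a finite pseudometric with smallest positive value $d_{\min}$. Suppose $Z(z|x)\le3Ne^{-s\,d(x,z)}$, and $Z(\cdot|x)=Z(\cdot|y)$ whenever $d(x,y)=0$. If $t>0$ and $(s-t)d_{\min}\ge\log(12N^2)$, then every $M$ that is $t$-DP for $d$ is a post-processing of $Z$.*

*Proof.* Identify datasets at distance zero, both as inputs and as outputs of $Z$. Then $Z$ becomes a square stochastic matrix $P$ with
$$\sum_{z\ne x}P(x,z)e^{t\,d(x,z)}\le3N^2e^{-(s-t)d_{\min}}\le\tfrac14.$$

Put $E=I-P$, and let $|E|$ be its entrywise absolute value. Let $v$ be either the all-ones vector or a column $M(\omega|\cdot)$. Since $v(z)\le e^{t\,d(x,z)}v(x)$,
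$$(|E|v)(x)=\sum_{z\ne x}P(x,z)\big(v(x)+v(z)\big)\le\tfrac12v(x).$$

The all-ones case shows that $P^{-1}=\sum_{i\ge0}E^i$ exists. For a column of $M$, we get $|E^iv|\le2^{-i}v$ entrywise, so
$$P^{-1}v\ge v-\sum_{i\ge1}2^{-i}v=0.$$
Thus $T=P^{-1}M$ is nonnegative. Moreover, $T\mathbf 1=P^{-1}\mathbf 1=\mathbf 1$. So $T$ is stochastic and $M=PT$. ∎

### A.3 Proof of Theorem 2

As a supremum of pseudometrics, $d$ is a pseudometric. By its definition, $\epsilon_d(M^k)\le\pi(M^k)$. Since $\Delta_{M^k}=k\Delta_M$, the lower bound in (2) follows for all $M$.

For the upper bound, fix $0<B<\infty$ and $b>\kappa^3$. Put $d'=\min\{d,B\}$ and $\sigma=b/\kappa^3>1$. We claim that there is an $a<\infty$ such that, for all $t>0$,
$$M\text{ is $t$-DP for }d'\quad\Longrightarrow\quad\pi(M)\le bt+a.\tag{3}$$
If $d'\equiv0$, such an $M$ ignores the data and the claim is trivial.

Otherwise, consider a pair with $d'(x,y)>0$. By the definition of $d$, there are $t_{xy}>0$ and a mechanism of price at most $t_{xy}$ with $\Delta(x,y)>t_{xy}d'(x,y)/\sigma$. Take the indicator of an output that attains $\Delta(x,y)$, and flip it with a sufficiently small positive probability. This gives a test $v_{xy}>0$ of price at most $t_{xy}$ with
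$$\left|\log\frac{v_{xy}(x)}{v_{xy}(y)}\right|\ge\frac{t_{xy}\,d'(x,y)}{\sigma}.$$

Let $t_0$ be the largest of the finitely many $t_{xy}$. For $s>0$, the conjunction of $\lceil\sigma s/t_{xy}\rceil$ runs of $v_{xy}$ has price at most $\sigma s+t_0$. Its absolute log-ratio on the pair is at least $s\,d'(x,y)$. Lemma 8 with $D=sd'$ gives an estimator $Z$ of price at most $bs+\kappa^3t_0$.

Because this price is finite, $Z$ has identical output distributions on pairs with $d=0$. Take $s=t+\log(12N^2)/d'_{\min}$. Lemma 9 and (A1) then give (3), with
$$a=b\log(12N^2)/d'_{\min}+\kappa^3t_0.$$

If $d$ is finite, take $B\ge\max d$ to obtain the affine bound. To prove (2), let $t>\epsilon_d(M)$. If $d$ is finite or $M$ has full support, then $M$ is $t$-DP for $d'$ once $B$ is large enough. Applying (3) to $M^k$ gives $\pi(M^k)\le bkt+a$, so $\pi^\infty(M)\le bt$. Let $b\downarrow\kappa^3$ and $t\downarrow\epsilon_d(M)$.

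For the converse, (A1) and (A2) are the standard properties of DP. If all tests are $t$-DP, each numerator and denominator in (1) changes by a factor of at most $e^{t\,d(x,y)}$ between $x$ and $y$. This gives (A3) with $\kappa=2$. ∎

**Remark.** All selection weights in this proof are $e^{O(s)}$ as $s\to\infty$. Hence (2) still holds if (A3) allows an additional nondecreasing charge of $o(\log A)$, where $A$ is the total weight. For comparison, the selection bounds for Rényi DP in [15] have an additive charge that is logarithmic in the expected number of rounds.

### A.4 Proof of Corollary 3

For a map $T$ as in (A4), the definition of $d$ gives $d(Tx,Ty)\le d(x,y)$. Such maps take any ordered pair of Hamming neighbors to any other. So $d$ has one value $c$ on all neighbors, and $d\le c\cdot\mathrm{Ham}$ by the triangle inequality.

For the reverse inequality, fix neighbors $u,u'$ and a mechanism $M$ with $\pi(M)\le t$. Let $x\neq y$. For each $i$ with $x_i\ne y_i$, there is a map $T_i$ as in (A4) that reads only entry $i$ and satisfies $T_ix=u$ and $T_iy=u'$. By (A4) and (A5), the product of the mechanisms $M\circ T_i$ has price at most $t$. Its value of $\Delta$ on $(x,y)$ is $\mathrm{Ham}(x,y)\,\Delta_M(u,u')$. Taking the supremum over $M$ and $t$ gives $d\ge c\cdot\mathrm{Ham}$. Now apply Theorem 2. ∎

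### A.5 Proof of Theorem 4

**Part 1.** Let $d'=\min\{d,\kappa^3+1\}$, and consider the test $v=\frac12e^{-d'(x,\cdot)}$. The function $\log v$ is 1-Lipschitz for $d$. So is $\log(1-v)$, because $v\le1/2$. By Theorem 2, $k$ runs of this test have price at most $(\kappa^3+o(1))k$. Apply soundness to the event that all runs accept:
$$\mu(x)\le\exp\Big((\kappa^3+o(1))k-k\min_{y\in\operatorname{supp}\nu}d'(x,y)\Big).$$
Letting $k\to\infty$ yields a $y\in\operatorname{supp}\nu$ with $d(x,y)\le\kappa^3$, which is the claim.

**Part 2.** Write $t=\epsilon_{\rm DP}$. We may assume $t>0$ and $d_{\mathcal W}\not\equiv0$. Put $s=bt$.

For each pair at positive distance, take the library mechanism $M$ and the output that attain $d_{\mathcal W}$. Test whether $\lceil s/\pi(M)\rceil$ runs all return that output. These tests satisfy Lemma 8 with $p=s+\epsilon_0$ and $D=s\,d_{\mathcal W}$. The resulting estimator satisfies
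$$\mathbb E\,e^{s\,d_{\mathcal W}(x,Z(x))}\le3N^2\le(2N)^2.$$
Jensen's inequality then gives
$$\mathbb E\,e^{t\,d_{\mathcal W}(x,Z(x))}\le(2N)^{2/b},\qquad \mathbb E\,e^{-t\,d_{\mathcal W}(x,Z(x))}\ge(2N)^{-2/b}.$$

Let $v$ be the likelihood of an output of a $t$-DP mechanism, and put $\tilde v(x)=\mathbb E\,v(Z(x))$. The two bounds show that $\tilde v$ and $v$ agree pointwise up to a factor $(2N)^{2/b}$. The test $\tilde v$ is a post-processing of $Z$, so soundness gives
$$\mathbb E_\mu v\le(2N)^{4/b}e^{\kappa^3(bt+\epsilon_0)}\,\mathbb E_\nu v.\qquad∎$$

### A.6 Proof of Theorem 5

To *probe* $M$ is to run it $m$ times and return a maximum-likelihood dataset $\hat x\in\mathcal U$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that a given $y$ is at least as likely as the true $x$ with probability at most $(1-h_M(x,y)^2)^m$. Therefore
$$\Pr[h_M(\hat x,x)>\rho]\le Ne^{-m\rho^2}.\tag{4}$$

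**Part 1.** Set $\rho^2=\log(8N)/m$. The analyst maintains a set $V$, initially $\mathcal U$. Call $y\in V$ *light* if there is an $M\in\mathcal W$ for which the set
$$V_y=\{z\in V:h_M(z,y)\le2\rho\}$$
has at most $|V|/2$ elements. Fix one such $M$ for each light $y$.

The query has one test for each light $y$, which probes its $M$ and accepts if $h_M(\hat x,y)\le\rho$. By (4), this test accepts with probability at least $7/8$ when $x=y$. It accepts with probability at most $1/8$ when $h_M(x,y)>2\rho$. The query also contains the constant test $1/2$.

Suppose that $x\in V$ and the answer is correct. There are two cases.

- The answer is the test of some $y$. Its acceptance probability is at least $1/4$, so $x\in V_y$. The analyst continues with $V_y$.
- The answer is the constant test. Then no test accepts with probability above $3/4$, so $x$ is not light. The analyst stops and outputs the set $C$ of non-light elements of $V$.

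The first case occurs at most $\lfloor\log_2N\rfloor$ times, so $J$ queries suffice. For each $M$, the $h_M$-balls of radius $2\rho$ around two elements of $C$ intersect, since each contains more than half of $V$. Thus $C$ has $h$-diameter at most $4\rho$.

Couple the transcripts under $\mu$ and $\nu$ so that they agree with probability at least $1-\tau$. Draw $X$ and $Y$ from their conditional distributions given the respective transcripts. Except with probability $3\tau$, both lie in the same set $C$. Hence
$$\mathbb E\min\{1,\sqrt k\,h(X,Y)\}\le3\tau+4\rho\sqrt k,$$
which equals $4\tau$ for the stated $k$.

**Part 2.** Use the exponential mechanism [13]. Return test $j$ with probability proportional to $e^{\xi v_j(x)}$, where $\xi=4\log((N+1)J/\tau)$. Each answer is incorrect with probability at most $(N+1)e^{-\xi/4}=\tau/J$.

Every test satisfies $|v_j(x)-v_j(y)|\le\sqrt{2m}\,h(x,y)$. The transcript therefore has
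$$\Delta(x,y)\le2\xi J\sqrt{2m}\,h(x,y)\le\sqrt k\,h(x,y).$$
Its total variation distance on this pair is at most $\min\{1,\sqrt k\,h(x,y)\}$. Average over the certifying coupling. ∎

### A.7 Proof of Theorem 6

**Parameters.** Let $g=\min\{N,\lfloor\epsilon/\delta\rfloor\}$, with $g=N$ if $\delta=0$. Partition $\mathcal U$ into nonempty groups $G_1,\dots,G_g$, each of size at most $1+2\delta N/\epsilon$. Put
$$P=2\sqrt N+1+2\delta N/\epsilon\le5N.$$
If $K<P$, then $\sqrt k\le\epsilon$ for a small enough $c$, and any coupling works. Otherwise each probe uses $m=\lfloor K/P\rfloor$ runs, and we set
$$\rho^2=\frac{\log(10N^4/\epsilon)}m,\qquad \gamma=\frac\epsilon{4\rho},\qquad R_0=3\rho+\frac{\log(N/\epsilon)}\gamma,\qquad R=\frac{2R_0}\epsilon.$$
A probe *fails* if $h_M(\hat x,x)>\rho$. By (4), this has probability at most $\epsilon/(10N^3)$, conditionally on the past. Also,
$$R^2=O\big(P\log^3(N/\epsilon)/(\epsilon^4K)\big),$$
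so $k\le R^{-2}$ for a small enough $c$.

Fix a protected pair $(\mu,\nu)$. By Kantorovich–Rubinstein duality for the pseudometric $\min\{1,h/R\}$, it suffices to prove
$$\mathbb E_\mu\phi-\mathbb E_\nu\phi\le32\epsilon$$
for every $\phi:\mathcal U\to[0,1]$ with $|\phi(y)-\phi(z)|\le h(y,z)/R$. Fix such a $\phi$. We define $g$ analysts, each of whom makes at most $P$ probes.

**Step 1: a common first stage.** Start with $V=\mathcal U$. Call $M$ *settled* if, for some $c_M\in\mathcal U$, the set
$$F_M=\{y\in V:h_M(y,c_M)>\rho\}$$
has at most $\sqrt N$ elements. While some $M$ is unsettled, probe it and keep only those $y\in V$ with $h_M(y,\hat x)\le\rho$. Each probe removes more than $\sqrt N$ elements, so there are at most $\sqrt N$ probes. At the end, fix $c_M$ and $F_M$ for every $M$.

For $y\in\mathcal U$, let $f(y)=\max_Mh_M(y,c_M)$, and let $M_y$ attain the maximum. Let $o$ minimize $f$. The triangle inequality gives $h(y,o)\le2f(y)$. Define
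$$f_i(y)=\max_{u\in G_i}h_{M_u}(y,c_{M_u}),\qquad w_i(y)=\frac{e^{\gamma f_i(y)}}{\sum_{j=1}^g e^{\gamma f_j(y)}}.$$
Then $\max_if_i=f$, and each $f_i$ is 1-Lipschitz for $h$. Consequently,
$$h(y,z)\le2\rho\quad\Longrightarrow\quad e^{-\epsilon}\le w_i(z)/w_i(y)\le e^{\epsilon}.\tag{5}$$
All of these objects are functions of the first-stage transcript.

**Step 2: the second stage of analyst $i$.** Probe $M_u$ for every $u\in G_i$. If no probe returns an $\hat x$ with $h_{M_u}(\hat x,c_{M_u})>2\rho$, stop and output $T_i=0$.

Otherwise, let $M$ be the first mechanism whose probe does so, and set $F=F_M$. While $F$ contains $y,y'$ with $h(y,y')>2\rho$, probe some $M'$ with $h_{M'}(y,y')>2\rho$, and keep only the elements of $F$ within $h_{M'}$-distance $\rho$ of the result. Each probe removes $y$ or $y'$, so there are at most $\sqrt N$ of them.

If $F$ ends empty, output $T_i=0$. Otherwise choose $z_i\in F$ and output
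$$T_i=w_i(z_i)\big(\phi(z_i)-\phi(o)\big)\in[-1,1].$$

**Step 3: the outputs sum to approximately $\phi(x)-\phi(o)$.** Fix the dataset $x$. For this step only, run all the analysts with one shared first stage. This does not change the distribution of any single $T_i$. There are at most $gP\le5N^2$ probes, so the probability that any of them fails is at most $\epsilon/(2N)$.

Suppose that none fails, so that $x\in V$. Let $I$ be the set of analysts who do not stop early. If $i\notin I$, then $f_i(x)\le3\rho$. If $i\in I$, then $x$ belongs to that analyst's set $F_M$ and is never removed, so $h(x,z_i)\le2\rho$. Since the weights $w_i(x)$ sum to one,
$$\begin{aligned}\phi(x)-\phi(o)-\sum_iT_i={}&\sum_{i\notin I}w_i(x)\big(\phi(x)-\phi(o)\big)+\sum_{i\in I}w_i(x)\big(\phi(x)-\phi(z_i)\big)\\&+\sum_{i\in I}\big(w_i(x)-w_i(z_i)\big)\big(\phi(z_i)-\phi(o)\big).\end{aligned}$$
We bound the three sums in absolute value.

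- The first is at most $\epsilon$. If $f(x)\ge R_0$, its total weight is at most $Ne^{\gamma(3\rho-R_0)}=\epsilon$. If $f(x)<R_0$, then $|\phi(x)-\phi(o)|\le2R_0/R=\epsilon$.
- The second is at most $2\rho/R\le\epsilon$.
- The third is at most $e^\epsilon-1\le2\epsilon$, by (5).

Inequality (5) also gives $\sum_i|T_i|\le e^\epsilon$.

If some probe fails, the left-hand side is at most $2N$ in absolute value, and $\sum_i|T_i|\le N$. Thus, for every $x$,
$$\Big|\phi(x)-\mathbb E_x\phi(o)-\sum_i\mathbb E_xT_i\Big|\le5\epsilon,\qquad\sum_i\mathbb E_x|T_i|\le4.\tag{6}$$

**Step 4: apply privacy to each analyst separately.** Let $T\in[-1,1]$ be a function of a transcript of at most $K$ runs. Apply Pufferfish to its positive part, and apply it with the pair reversed to its negative part. This gives
$$\mathbb E_\mu T-\mathbb E_\nu T\le2\epsilon\big(\mathbb E_\nu T^++\mathbb E_\mu T^-\big)+2\delta.$$
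For $T=\phi(o)$, the right-hand side is at most $4\epsilon$. Summed over $T_1,\dots,T_g$, it is at most $16\epsilon+2g\delta\le18\epsilon$, by the second inequality in (6). The first inequality in (6) now gives
$$\mathbb E_\mu\phi-\mathbb E_\nu\phi\le10\epsilon+4\epsilon+18\epsilon=32\epsilon.\qquad∎$$

### A.8 Proof of Theorem 7

**Part 1.** By Theorem 1, a run costs $8\log9/\sqrt N\le18/\sqrt N$. In any coupling, $X$ is ordinary with probability $1/2$, and $Y\ne X$ always. For such a pair, some $M_p$ has output distributions $(0.9,0.1)$ and $(0.1,0.9)$. Hence $h(X,Y)^2\ge0.4$, and $\mathbb E\min\{1,\sqrt3\,h\}\ge1/2$.

**Part 2.** Each class has probability $6/N$ under one of $\mu,\nu$ and $2/N$ under the other. The two distributions on classes are therefore at total variation distance $1/2$. Datasets in different classes have $h=1$, which rules out certification.

Now fix the analyst's coins. As long as all answers are negative, the analyst tests a fixed sequence of at most $K$ classes. A positive answer thus occurs with probability at most $6K/N$ under either secret. This bounds the total variation distance between the transcripts.

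The transcript depends only on the class, so its likelihood ratio $\Lambda$ is at most 3. By convexity, $\Lambda^\alpha-1\le\frac{3^\alpha-1}2(\Lambda-1)^+$. Since $\mathbb E_\nu(\Lambda-1)^+$ is the total variation distance,
$$\mathbb E_\nu\Lambda^\alpha\le1+3^{\alpha+1}K/N.$$
Taking logarithms and dividing by $\alpha-1$ completes the proof. ∎
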